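# NECESSARY AND SUFFICIENT COMPACTNESS CONDITIONS FOR THE G-SUBDIFFERENTIAL CHAIN RULE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We characterize the lower semicontinuous functions $h$ on an arbitrary Banach space $Y$ for which the Jourani–Thibault estimate of the geometric approximate subdifferential of $f+h\circ g$ holds for all lower semicontinuous $f$ and compactly Lipschitzian $g$, on any Banach space, that satisfy their qualification condition. This class can be strictly larger than that of compactly epi-Lipschitz functions, and it coincides with it when $Y$ is separable. We solve the same problem for the nucleus of the subdifferential. We also show that, on a separable domain, the compactness required of the Lipschitz mapping $g$ cannot be weakened.

**0. Introduction.** This paper is concerned with the compactness needed for the rule

$$
\partial_G(f+h\circ g)(x_0)\subset \partial_G f(x_0)+\bigcup_{y^*\in\partial_G h(y_0)}\partial_G(y^*\circ g)(x_0). \tag{0}
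$$

Here $f$ and $h$ are lower semicontinuous functions on Banach spaces $X$ and $Y$, $y_0=g(x_0)$, and $\partial_G$ is Ioffe's geometric approximate subdifferential. Ioffe [8] treated directionally Lipschitzian $h$. Jourani and Thibault [12, Theorem 2.1] obtained (0) when $h$ is compactly epi-Lipschitz at $y_0$, $g$ is strongly compactly Lipschitzian at $x_0$, and

$$
y^*\in\partial_G^\infty h(y_0),\quad 0\in\partial_G(y^*\circ g)(x_0)+\partial_G^\infty f(x_0)\ \Longrightarrow\ y^*=0. \tag{H}
$$

They observed that the rule also holds for the nucleus $\hat\partial_G$, whose weak-star closure is $\partial_G$.

Later work has mainly dealt with the nucleus, which is now often itself called the G-subdifferential, and with the limiting Fréchet subdifferential. For the latter, sequential normal compactness suffices in Asplund spaces (see [13, 14]). Fabian and Mordukhovich [7] showed that this property can be strictly weaker than the compactly epi-Lipschitz one. Related compactness conditions on normals and coderivatives were studied by Penot [15] and, for G-normals in general Banach spaces, by Ioffe [9]. For the nucleus, compactness and (H) may also be replaced by a metric inequality on a neighbourhood of $x_0$; see [10, Chapter 7] and [2]. For $\partial_G$ itself we know of no earlier sufficient condition on $h$ weaker than that of [12]. We shall see that metric regularity does not suffice for this subdifferential.

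Our purpose is to find the weakest possible assumption on $h$. We introduce two properties: *sublinear normal compactness* (Definition 1.2) and *cosmic compactness* (Definition 2.2). Fix $h$ and $y_0$. Let $X$, the lower semicontinuous $f$ and the compactly Lipschitzian $g$ vary, subject to the qualification condition. We prove that

- the rule for nuclei always holds if and only if $h$ is sublinearly normally compact at $y_0$;
- the rule (0) always holds if and only if, in addition, $\hat\partial_Gh(y_0)$ is cosmically compact.

The second statement contains Theorem 2.1 of [12] and applies to functions which are not compactly epi-Lipschitz. The first applies, outside Asplund spaces, to functions whose G-normals are not even sequentially normally compact. These gains occur only for nonseparable $Y$. For separable $Y$ our results give instead the converse of the theorem of [12]. The Clarke subdifferential is not considered here.

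Section 1 proves a metric regularity theorem and a formula for normal cones. Section 2 derives the calculus rules and gives two examples. Section 3 proves the converse statements, including one for the mapping $g$.

**1. Metric regularity and formulae for G-normal cones.** Spaces are real Banach spaces and products carry the sum norm. We write $\mathbb B$ for a closed unit ball, $d_S=d(\cdot,S)$ for the distance to $S$, and $a^{\pm}=\max(\pm a,0)$.

For $\varphi$ Lipschitz near $x_0$, the approximate subdifferential, the G-subdifferential and its nucleus coincide [8], and we denote them by $\partial\varphi(x_0)$. Thus $x^*\in\partial\varphi(x_0)$ if and only if, for each finite dimensional subspace $L$ and each $\varepsilon>0$, there is $x\in x_0+\varepsilon\mathbb B$ such that

$$
\langle x^*,u\rangle\le\varphi(x+u)-\varphi(x)+\varepsilon\|u\|\quad\text{for all small }u\in L. \tag{1.1}
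$$

It follows that $\partial\varphi$ is bounded by the Lipschitz constant, has a norm $\times$ weak-star closed graph, and contains $0$ at a local minimum. We use the following known facts, for locally Lipschitz functions and a closed set $S$.

- The sum rule $\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$ holds [8].
- If $\varphi=d_S$ and $x_0\in S$, the point $x$ in (1.1) can be taken in $S$ [8, Proposition 2.4]. We always choose it so.
- If a $k$-Lipschitz function $\varphi$ has a local minimum relative to $S$ at a point, then $\varphi+kd_S$ has an unconstrained local minimum there [5, Proposition 2.4.3].

The nucleus of the G-normal cone is $\hat N_G(S;x_0)=\mathbb R_+\partial d_S(x_0)$, and $N_G(S;x_0)$ is its weak-star closure.

We call $g:X\to Y$ *compactly Lipschitzian* at $x_0$ if it is Lipschitz near $x_0$ and, for all $v\in X$, $x_n\to x_0$ and $t_n\to0^+$, the sequence

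$$
t_n^{-1}\big(g(x_n+t_nv)-g(x_n)\big) \tag{1.2}
$$

has a norm convergent subsequence (see [13, 17]). Strongly compactly Lipschitzian mappings have this property. All our statements are local. Composing with the radial retraction onto a small ball, we may therefore suppose that $g$ is Lipschitz on $X$, with constant $k_g$.

Part (b) of the next lemma is, for strongly compactly Lipschitzian mappings, the chain rule of [11]. We give a proof adapted to the definition above.

LEMMA 1.1. *Let $g$ be compactly Lipschitzian at $x_0$. Put $y_0=g(x_0)$ and $\Psi(x,y)=\|g(x)-y\|$.*

(a) *If $(x^*,-y^*)\in\partial\Psi(x_0,y_0)$, then $x^*\in\partial(y^*\circ g)(x_0)$.*

(b) *If $\varphi$ is Lipschitz near $y_0$, then $\partial(\varphi\circ g)(x_0)\subset\bigcup_{y^*\in\partial\varphi(y_0)}\partial(y^*\circ g)(x_0)$.*

(c) *Let a net $(y_i^*)$, possibly unbounded, converge to $y^*$ uniformly on compact sets, and let $v_i^*\in\partial(y_i^*\circ g)(x_0)$. Then a subnet of $(v_i^*)$ converges weak-star to an element of $\partial(y^*\circ g)(x_0)$.*

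PROOF. (a) Fix a finite dimensional $L\subset X$ and $\varepsilon>0$. There are a finite dimensional $M\subset Y$ and $\delta\in\,]0,\varepsilon]$ such that

$$
d\big(g(x+u)-g(x),M\big)\le\varepsilon\|u\|\quad\text{for }x\in x_0+\delta\mathbb B,\ u\in L\cap\delta\mathbb B.
$$

Otherwise we could choose inductively $x_n\to x_0$ and $u_n\to0$ in $L$ such that the vectors $\|u_n\|^{-1}(g(x_n+u_n)-g(x_n))$ are $\varepsilon$-separated. Since $g$ is Lipschitz and a subsequence of $u_n/\|u_n\|$ converges, this would contradict the assumption on $g$.

Take $(x,y)$ given by (1.1) for $\Psi$, $L\times M$ and $\delta$. For small $u\in L$ choose $m\in M$ within $\varepsilon\|u\|$ of $g(x+u)-g(x)$. Then $\Psi(x+u,y+m)-\Psi(x,y)\le\varepsilon\|u\|$, and so

$$
\langle x^*,u\rangle\le\langle y^*,g(x+u)-g(x)\rangle+\varepsilon(2+k_g+\varepsilon+\|y^*\|)\|u\|.
$$

This proves (a).

(b) Let $k>0$ be a Lipschitz constant of $\varphi$. Near $(x_0,y_0)$ the function $\varphi(y)+k\Psi(x,y)$ majorizes $\varphi(g(x))$, with equality when $y=g(x)$. By (1.1), its subdifferential at $(x_0,y_0)$ contains $(x^*,0)$ for every $x^*\in\partial(\varphi\circ g)(x_0)$. Apply the sum rule and (a).

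(c) The set $K(v)$ of limits of convergent sequences (1.2) is compact, by a diagonal argument. From (1.1) with $L=\mathbb Rv$, every $b^*\in\partial(\eta^*\circ g)(x_0)$ satisfies $\langle b^*,v\rangle\le\max_{K(v)}\eta^*$. Write $v_i^*=a_i^*+b_i^*$, with $a_i^*\in\partial(y^*\circ g)(x_0)$ and $b_i^*\in\partial((y_i^*-y^*)\circ g)(x_0)$. Then $b_i^*\to0$ weak-star, while $a_i^*$ stays in the weak-star compact set $\partial(y^*\circ g)(x_0)$. ∎

Our first condition is modelled on sequential normal compactness, with sublinear functions in place of normal vectors.

DEFINITION 1.2. Let $D\subset Y$ be closed. A continuous sublinear function $\sigma:Y\to\mathbb R$ *supports* $D$ at $y\in D$ if $\sigma(y'-y)\ge0$ for all $y'\in D$ near $y$. The set $D$ is *sublinearly normally compact* at $y_0\in D$ if

$$
\inf_{\mathbb B}\sigma_n\to0
$$

for every sequence $(\sigma_n)$ converging pointwise to zero such that $\sigma_n$ supports $D$ at a point $y_n$, with $y_n\to y_0$.

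To compare this with earlier conditions, consider for $r>0$ and a bounded set $H$ the inclusion

$$
D\cap(y_0+r\mathbb B)+tr\mathbb B\subset D-tH\quad\text{for all }t\in\,]0,r]. \tag{1.3}
$$

The set $D$ is *compactly epi-Lipschitz* at $y_0$ if (1.3) holds for some $r$ and some compact $H$ [3]. A bounded set is *limited* if every weak-star null sequence of functionals tends to zero uniformly on it [4]. Compact sets are limited. By the Grothendieck and Dunford–Pettis properties, so are all weakly compact subsets of $\ell^\infty$ and of $L^\infty[0,1]$.

PROPOSITION 1.3. *A closed set $D$ is sublinearly normally compact at $y_0\in D$ in each of the following cases:*

(a) *inclusion (1.3) holds with a limited set $H$;*

(b) *every weak-star null sequence $y_n^*\in\hat N_G(D;y_n)$, with $y_n\to y_0$ in $D$, is norm null.*

PROOF. Let $\sigma_n$ and $y_n$ be as in Definition 1.2. Any sequence of linear functionals $y_n^*\le\sigma_n$ is weak-star null.

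(a) Given $b\in\mathbb B$ and $n$ large, (1.3) with small $t$ gives $k\in H$ such that $\sigma_n(rb+k)\ge0$. Hence $0\ge r\inf_{\mathbb B}\sigma_n\ge-\sup_H\sigma_n$. By the Hahn–Banach theorem there are $y_n^*\le\sigma_n$ with $\sup_Hy_n^*\ge\sup_H\sigma_n-1/n$. As $H$ is limited, $\sup_Hy_n^*\to0$.

(b) Penalization and the sum rule give $y_n^*\le\sigma_n$ with $-y_n^*\in\hat N_G(D;y_n)$. Thus $0\ge\inf_{\mathbb B}\sigma_n\ge-\|y_n^*\|\to0$. ∎

REMARK. If $y^*$ is a Fréchet $\varepsilon$-normal to $D$ and $\varepsilon'>\varepsilon$, then $-y^*+\varepsilon'\|\cdot\|$ supports $D$. So Definition 1.2 implies sequential normal compactness in the sense of [13]. In Asplund spaces the converse follows as in (b), using the fuzzy sum rule. ∎

The following theorem is the main step towards the calculus rules. Its proof constructs supporting sublinear functions from a marginal function.

THEOREM 1.4. *Let $C\subset X$ and $D\subset Y$ be closed. Let $g$ be compactly Lipschitzian at $x_0\in C$, and let $D$ be sublinearly normally compact at $y_0=g(x_0)\in D$. Assume that*

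$$
y^*\in\hat N_G(D;y_0),\quad 0\in\partial(y^*\circ g)(x_0)+\hat N_G(C;x_0)\ \Longrightarrow\ y^*=0. \tag{R}
$$

*Then there is $\gamma>0$ such that*

$$
d\big(x,C\cap g^{-1}(D+w)\big)\le\gamma\|g(x)-y-w\|
$$

*for all $(x,y,w)\in C\times D\times Y$ near $(x_0,y_0,0)$.*

PROOF. Put $W=C\times D$ and $z_0=(x_0,y_0)$, and suppose the conclusion fails. There are then $\bar z_n=(\bar x_n,\bar y_n)\in W$ and $w_n\in Y$ with $\|\bar z_n-z_0\|+\|w_n\|\le n^{-2}$ and

$$
d\big(\bar x_n,C\cap g^{-1}(D+w_n)\big)>n\|\Phi_n(\bar z_n)\|,\qquad \Phi_n(x,y):=g(x)-y-w_n .
$$

Ekeland's principle gives a point $z_n=(x_n,y_n)\in W$ which minimizes $\|\Phi_n(\cdot)\|+n^{-1}\|\cdot-z_n\|$ on $W$ and satisfies

$$
\|\Phi_n(z_n)\|+n^{-1}\|z_n-\bar z_n\|\le\|\Phi_n(\bar z_n)\|.
$$

Set $a_n=\Phi_n(z_n)$. The last two displays show that $a_n\ne0$, $n\|a_n\|\to0$ and $z_n\to z_0$.

The function

$$
V_n(w)=\inf_{z\in W}\big\{\|\Phi_n(z)-w\|+n^{-1}\|z-z_n\|\big\}
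$$

is 1-Lipschitz on $Y$. Moreover

$$
V_n(0)=\|a_n\|,\qquad V_n(a_n-u)\le n^{-1}\|u\|\quad\text{if }y_n+u\in D. \tag{1.4}
$$

Let $U_n$ be the open ball with centre $0$ and radius $2\|a_n\|$. Define

$$
p_n(v)=\sup\big\{t^{-1}|V_n(w+tv)-V_n(w)|:\ t>0,\ w\in U_n,\ w+tv\in U_n\big\}.
$$

This is a seminorm, and $p_n\le\|\cdot\|$. For subadditivity, cut a segment of direction $v+v'$ in $U_n$ into pieces so short that each can be replaced, inside $U_n$, by a step along $v$ followed by a step along $v'$.

*Step 1: $p_n\to0$ pointwise.* Suppose that $p_n(v)>\eta>0$ for infinitely many $n$, and consider only those $n$. A Lipschitz function of one variable is the integral of its derivative. Hence there is $w_n'\in U_n$ such that $t\mapsto V_n(w_n'+tv)$ has at $0$ a derivative $\lambda_n$ with $\eta<|\lambda_n|\le\|v\|$. Choose $\tau_n\in\,]0,1/n[$ so that

$$
V_n(w_n'+tv)-\lambda_nt+n^{-1}|t|\ge V_n(w_n')\quad\text{for }|t|\le\tau_n .
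$$

On $W\times[-\tau_n,\tau_n]$ the function

$$
J_n(z,t)=\|\Phi_n(z)-w_n'-tv\|-\lambda_nt+n^{-1}(\|z-z_n\|+|t|)
$$

then has infimum $V_n(w_n')=\inf_WJ_n(\cdot,0)$. Pick $\tilde z_n\in W$ with $J_n(\tilde z_n,0)<V_n(w_n')+\tau_n/(2n)$. Since $V_n(w_n')\le3\|a_n\|$, we have

$$
\|\tilde z_n-z_n\|\le3n\|a_n\|+\tau_n\to0.
$$

Ekeland's principle gives $(x_n',y_n',t_n)$, within $\tau_n/2$ of $(\tilde z_n,0)$, which minimizes $J_n+n^{-1}\|\cdot-(x_n',y_n',t_n)\|$. In particular $(x_n',y_n')\to z_0$ and $|t_n|<\tau_n$.

These functions have a common Lipschitz constant $k$. Penalize by $k(d_C+d_D)$, and apply the sum rule and Lemma 1.1(b) with an affine inner mapping. We obtain

$$
(x_n^*,-y_n^*)\in\partial\Psi(x_n',\,y_n'+w_n+w_n'+t_nv)
$$

such that each of the numbers

$$
d\big(-x_n^*,k\partial d_C(x_n')\big),\qquad d\big(y_n^*,k\partial d_D(y_n')\big),\qquad|\langle y_n^*,v\rangle+\lambda_n|
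$$

is at most $2/n$. Let $(x^*,y^*)$ be a weak-star cluster point of the bounded sequence $(x_n^*,y_n^*)$. Closedness of the graphs and Lemma 1.1(a) give

$$
-x^*\in\hat N_G(C;x_0),\qquad y^*\in\hat N_G(D;y_0),\qquad x^*\in\partial(y^*\circ g)(x_0).
$$

Since $|\langle y^*,v\rangle|\ge\eta$, this contradicts (R).

*Step 2: construction of supporting functions.* By (1.4),

$$
\|a_n\|\le p_n(a_n-u)+n^{-1}\|u\|\quad\text{if }y_n+u\in D,\ \|u\|<\|a_n\|. \tag{1.5}
$$

Taking $u=0$ gives $p_n(b_n)=1$ for $b_n=a_n/\|a_n\|$. Put $q_n=p_n+n^{-1}\|\cdot\|$ and

$$
\sigma_n(u)=\inf_{t\ge0}\big\{q_n(u-tb_n)-t/2\big\}.
$$

Since $q_n(u-tb_n)\ge t-q_n(u)$, the sublinear function $\sigma_n$ satisfies $|\sigma_n|\le q_n$. It is therefore continuous, and $\sigma_n\to0$ pointwise by Step 1. Also $\sigma_n(b_n)\le-1/2$.

Let $n\ge2$, $\|u\|<\|a_n\|/4$ and $\sigma_n(u)<0$. Take $t$ with $q_n(u-tb_n)<t/2$. Then $t<2q_n(u)<\|a_n\|$, and

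$$
p_n(a_n-u)+n^{-1}\|u\|\le(\|a_n\|-t)+q_n(u-tb_n)+t/n<\|a_n\|.
$$

By (1.5), $y_n+u\notin D$. Thus $\sigma_n$ supports $D$ at $y_n$, contrary to the assumption on $D$. ∎

The passage from a metric estimate to normal cones follows [12, Theorem 1.3].

COROLLARY 1.5. *Under the assumptions of Theorem 1.4,*

$$
\hat N_G\big(C\cap g^{-1}(D);x_0\big)\subset\hat N_G(C;x_0)+\bigcup_{y^*\in\hat N_G(D;y_0)}\partial(y^*\circ g)(x_0).
$$

PROOF. Put $S=C\cap g^{-1}(D)$. For $x$ near $x_0$, apply the theorem with $w=0$ to points of $C$ and $D$ almost nearest to $x$ and $g(x)$. This gives

$$
d_S(x)\le\varphi(x):=(1+\gamma k_g)d_C(x)+\gamma d_D(g(x)).
$$

Both sides vanish on $S$, so (1.1) yields $\partial d_S(x_0)\subset\partial\varphi(x_0)$. Conclude by the sum rule and Lemma 1.1(b). ∎

COROLLARY 1.6. *In a separable space $Y$, a closed set $D$ is sublinearly normally compact at $y_0\in D$ if and only if it is compactly epi-Lipschitz there.*

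PROOF. Sufficiency follows from Proposition 1.3(a). For the converse, take a compact operator $A:\ell^1\to Y$ with dense range. Condition (R) holds at $x_0=0$ for $C=\ell^1$ and $g(x)=y_0+Ax$. Let $y\in D$ be near $y_0$, let $b\in\mathbb B$, and let $t>0$ be small. Theorem 1.4, applied at $(0,y,y_0-y-tb)$, gives $x$ with $\|x\|\le2\gamma t$ and $y+tb+Ax\in D$. Hence (1.3) holds with $H$ the closure of $2\gamma A(\mathbb B)$. ∎

**2. Subdifferential calculus.** For $f:X\to\mathbb R\cup\{+\infty\}$ finite at $x_0$, the sets $\partial_Gf(x_0)$ and $\partial_G^\infty f(x_0)$ consist of the $x^*$ such that $(x^*,-1)$, respectively $(x^*,0)$, belongs to $N_G(\operatorname{epi}f;(x_0,f(x_0)))$. The nuclei $\hat\partial_Gf(x_0)$ and $\hat\partial_G^\infty f(x_0)$ are defined in the same way from $\hat N_G$. Normalizing the last coordinate shows that $\partial_Gf(x_0)$ is the weak-star closure of $\hat\partial_Gf(x_0)$. For the indicator function $\delta_C$ of a closed set, both nuclei equal $\hat N_G(C;x_0)$ and both subdifferentials equal $N_G(C;x_0)$.

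From now on $h:Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous near $y_0$ and finite at $y_0$. It is called sublinearly normally compact, or compactly epi-Lipschitz, at $y_0$ if its epigraph is so at $(y_0,h(y_0))$.

We say that $(X,x_0,f,g)$ is *admissible* if

- $X$ is a Banach space and $x_0\in X$;
- $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous near $x_0$ and finite at $x_0$;
- $g:X\to Y$ is compactly Lipschitzian at $x_0$, with $g(x_0)=y_0$.

Redefining $f$ and $h$ as $+\infty$ outside small closed balls, we may take their epigraphs to be closed.

THEOREM 2.1. *Let $h$ be sublinearly normally compact at $y_0$, let $(X,x_0,f,g)$ be admissible, and assume that*

$$
y^*\in\hat\partial_G^\infty h(y_0),\quad 0\in\partial(y^*\circ g)(x_0)+\hat\partial_G^\infty f(x_0)\ \Longrightarrow\ y^*=0. \tag{H$'$}
$$

*Then*

$$
\hat\partial_G(f+h\circ g)(x_0)\subset\hat\partial_Gf(x_0)+\bigcup_{y^*\in\hat\partial_Gh(y_0)}\partial(y^*\circ g)(x_0). \tag{0$'$}
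$$

PROOF. We use a reduction to epigraphs of the kind found in [8, 12]. Suppose $f(x_0)=h(y_0)=0$, and put $F=f+h\circ g$, $z_0=(x_0,0,0)$ and

$$
C=\operatorname{epi}f\times\mathbb R,\qquad D=\operatorname{epi}h,\qquad G(x,r,s)=(g(x),s-r),\qquad S=C\cap G^{-1}(D).
$$

The mapping $G$ is compactly Lipschitzian at $z_0$. By (1.1), each element of $\hat N_G(C;z_0)+\partial((y^*,-\beta)\circ G)(z_0)$ has the form

$$
(u^*+v^*,\ \beta-\alpha,\ -\beta), \tag{2.1}
$$

with $(u^*,-\alpha)\in\hat N_G(\operatorname{epi}f;(x_0,0))$ and $v^*\in\partial(y^*\circ g)(x_0)$. If this element is zero, then $\alpha=\beta=0$. So (H′) implies (R) for $C$, $D$ and $G$.

If $(x,s)\in\operatorname{epi}F$, then $(x,f(x),s)\in S$. When such points $(x,s)$ tend to $(x_0,0)$, lower semicontinuity and the inequality $f(x)\le s-h(g(x))$ give $f(x)\to0$. Moreover $d_S(x,r,s)\ge d_{\operatorname{epi}F}(x,s)$ everywhere. Hence (1.1) shows that $(x^*,0,-1)\in\hat N_G(S;z_0)$ whenever $x^*\in\hat\partial_GF(x_0)$.

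By Corollary 1.5, $(x^*,0,-1)$ has the form (2.1) with $(y^*,-\beta)\in\hat N_G(D;(y_0,0))$. Necessarily $\alpha=\beta=1$, which proves (0′). ∎

To pass to weak-star closures we must control unbounded nets of subgradients. The name of the next property refers to the cosmic closure of Rockafellar and Wets [16], in which directions are adjoined to the points of $\mathbb R^n$.

DEFINITION 2.2. A set $A\subset Y^*$ is *cosmically compact* if every net in $A$ has a subnet $(y_i^*)$ for which there exist numbers $\lambda_i>0$ and a pair $(y^*,\lambda)\ne(0,0)$ in $Y^*\times\mathbb R$ such that

$$
\lambda_i\to\lambda,\qquad\lambda_iy_i^*\to y^*\ \text{ uniformly on compact subsets of }Y.
$$

Neither closedness of $A$ nor boundedness of $(\lambda_iy_i^*)$ is required.

THEOREM 2.3. *Let $h$ be sublinearly normally compact at $y_0$, and let $\hat\partial_Gh(y_0)$ be cosmically compact. Then (0) holds for every admissible $(X,x_0,f,g)$ satisfying* (H).

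PROOF. Let $x^*\in\partial_G(f+h\circ g)(x_0)$. Since (H) implies (H′), Theorem 2.1 gives nets

$$
u_i^*\in\hat\partial_Gf(x_0),\qquad y_i^*\in\hat\partial_Gh(y_0),\qquad v_i^*\in\partial(y_i^*\circ g)(x_0)
$$

with $u_i^*+v_i^*\to x^*$ weak-star. Pass to a subnet and take $\lambda_i$ and $(y^*,\lambda)$ as in Definition 2.2. By Lemma 1.1(c) we may suppose that $\lambda_iv_i^*$ converges weak-star to some $v^*\in\partial(y^*\circ g)(x_0)$. Taking limits of $\lambda_i(u_i^*,-1)$ and $\lambda_i(y_i^*,-1)$, we get

$$
(\lambda x^*-v^*,-\lambda)\in N_G\big(\operatorname{epi}f;(x_0,f(x_0))\big),\qquad(y^*,-\lambda)\in N_G\big(\operatorname{epi}h;(y_0,h(y_0))\big).
$$

If $\lambda=0$, then (H) forces $y^*=0$, which is excluded. So $\lambda>0$, and division by $\lambda$ gives (0). ∎

REMARK. Theorem 2.3 contains Theorem 2.1 of [12]. Indeed, let $h$ be compactly epi-Lipschitz at $y_0$. It is sublinearly normally compact by Proposition 1.3(a). By [12, Lemma 1.7] there are $e_1,\dots,e_m\in Y\times\mathbb R$ such that $\|\xi\|\le\max_l|\langle\xi,e_l\rangle|$ for every G-normal $\xi$ to $\operatorname{epi}h$ at $(y_0,h(y_0))$. Given a net $(y_i^*)$ in $\hat\partial_Gh(y_0)$, put $\lambda_i=\|(y_i^*,-1)\|^{-1}$. A subnet of $\lambda_i(y_i^*,-1)$ converges weak-star, and the inequality shows that its limit is nonzero. Being bounded, this subnet converges uniformly on compact sets. ∎

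We now separate the three hypotheses on $h$ by means of indicator functions. If $D$ is sublinearly normally compact, then so is $\delta_D$. To see this, restrict the supporting functions to $Y\times\{0\}$ and use $\sigma_n(b,\beta)\ge\sigma_n(b,0)-\sigma_n(0,-\beta)$. Also, if $\delta_D$ is compactly epi-Lipschitz, then so is $D$, by projection.

EXAMPLE 2.4. *Theorem 2.3 applies to functions which are not compactly epi-Lipschitz.* Let $I$ be uncountable. Let $E$ be the space of bounded, countably supported functions on $I$, with the supremum norm. Put $Y=E\times\mathbb R$, $y_0=0$ and $h=\delta_D$, where

$$
D=\{(u,s):\ \sup u\ge s^2\}.
$$

Note that every compact subset of $E$ is supported in a countable set.

*The set $D$ is not compactly epi-Lipschitz at $0$.* Let $r>0$ and let $H\subset M\mathbb B$ be compact. Choose $\iota\in I$ outside the supports of the first components of the elements of $H$. Take a small $s>0$ with $2sM<r$. For $t>0$ small enough and all $(w,\tau)\in H$,

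$$
\sup\big((s^2-tr)1_{\{\iota\}}+tw\big)=s^2-tr<(s+t\tau)^2 .
$$

So (1.3) fails at the point $(s^21_{\{\iota\}},s)\in D$.

*The set $D$ is sublinearly normally compact at $0$.* Let $\sigma_n\to0$ pointwise, with $\sigma_n$ supporting $D$ at $(u_n,s_n)\to0$. Choose a countable $A\subset I$ with $\sup_Au_n=\sup u_n$ for all $n$. If $b\in\mathbb B$, $t>0$ and $2|s_n|+t\le1$, then $(u_n,s_n)+t(b+2(1_A,0))\in D$. Hence, for large $n$, $\inf_{\mathbb B}\sigma_n\ge-2\sigma_n(1_A,0)\to0$.

*The cone $\hat N_G(D;0)$ is cosmically compact.* Let $\Delta\subset E^*$ be the weak-star closure of the point evaluations. Given $(u,s)\in D$, there are a countable $A$ and $\chi\in\Delta$ with $\chi(u)=\sup u$ and $\chi(1_A)=1$. Moving along $1_A$ gives

$$
d_D(u+w,s+\tau)\le\chi(w)^-+2|s\tau|+\tau^2 .
$$

By (1.1) and compactness of $\Delta$, each $y^*\in\partial d_D(0)$ satisfies $\langle y^*,(w,\tau)\rangle\le\chi(w)^-$ on $Y$, for some $\chi\in\Delta$. Thus any net in $\hat N_G(D;0)$ has the form $(-\mu_i\chi_i,0)$, with $\mu_i\ge0$ and $\chi_i\in\Delta$.

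For countable $A$ we have $\chi_i(1_A)\in\{0,1\}$. Suppose that, for some such $A$, the value is $1$ along a subnet. Take $\lambda_i=(1+\mu_i)^{-1}$. The rescaled net is bounded, and a further subnet has a limit $(y^*,\lambda)$ with $\lambda-\langle y^*,(1_A,0)\rangle=1$. Otherwise, for each countable $A$, the functionals $\chi_i$ eventually vanish on all functions supported in $A$. Definition 2.2 then holds with $\lambda_i=1$ and $y^*=0$. ∎

EXAMPLE 2.5. *Theorem 2.1 applies where both Proposition 1.3(b) and cosmic compactness fail.* Let $Y=\ell^\infty\times\ell^2$, $y_0=0$ and $h=\delta_D$, where

$$
D=\{\Theta\le0\},\qquad\Theta(u,w)=\|u\|-\limsup_k|u_k|-\|w\|.
$$

The function $\Theta$ is 2-Lipschitz. Truncating $u$ at the level $\limsup_k|u_k|+\|w\|$ brings $(u,w)$ into $D$, and changes $u$ by an element of $c_0$ of norm at most $\Theta(u,w)^+$. So (1.3) holds with $r=1$ and $H=2\mathbb B_{c_0}\times\{0\}$. This set is limited in $Y$ by Phillips' lemma (see [6]), and Proposition 1.3(a) applies.

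Let $e\in\ell^2$ be a unit vector, $L\subset\ell^\infty$ a finite dimensional subspace, and $\varepsilon>0$. Choose an infinite $A\subset\mathbb N$ along which every $v\in L$ converges. Then choose $k\in A$ with $|v_k-\lim_Av|\le\varepsilon\|v\|$ for all $v\in L$. The function $\Theta$ vanishes at $y=\varepsilon(1_A+1_{\{k\}},e)$, and for small $(v,\omega)\in L\times\ell^2$,

$$
2d_D\big(y+(v,\omega)\big)\ge\Theta\big(y+(v,\omega)\big)\ge-\langle e,\omega\rangle-\varepsilon\|(v,\omega)\|.
$$

Therefore $\{0\}\times\ell^2\subset\hat N_G(D;0)$. If $(e_n)$ is the usual basis of $\ell^2$, the normals $(0,e_n)$ violate the condition in Proposition 1.3(b).

The sequence $(0,ne_n)$ violates Definition 2.2. Indeed, any limit $y^*$ of a rescaled subnet is zero. Uniform convergence on the compact set $\{0\}\cup\{(0,e_n/n):n\ge1\}$ then forces $\lambda=0$. ∎

**3. Necessity of the compactness assumptions.** In the proofs of the next two propositions we normalize $y_0=0$ and $h(0)=0$.

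PROPOSITION 3.1. *If $h$ is not sublinearly normally compact at $y_0$, there are admissible data satisfying* (H) *for which both (0) and (0′) fail. One can take $X=Y\times\mathbb R^2$, with $f$ an indicator function and $g$ the projection onto $Y$.*

PROOF. There are $c>0$ and functions $\sigma_n$, converging pointwise to zero and supporting $\operatorname{epi}h$ at points $(y_n,a_n)\to0$, such that $\inf_{\mathbb B}\sigma_n<-2c$. Put

$$
\varepsilon_n=|\sigma_n(0,1)|+|\sigma_n(0,-1)|+1/n,
$$

and keep only those $n$ for which $\varepsilon_n\le c/2$. By subadditivity there is $b_n\in\mathbb B_Y$ with $\sigma_n(b_n,0)\le-c$. Consider the closed convex cones

$$
K_n=\{(u,s)\in Y\times\mathbb R:\ \sigma_n(u,0)+\varepsilon_n(\|u\|+|s|)\le0\}.
$$

We have $(u+\theta b_n,s)\in K_n$ for $\theta=(2/c)\big(|\sigma_n(u,0)|+\varepsilon_n(\|u\|+|s|)\big)$. Hence $d((u,s),K_n)\to0$ for every $(u,s)$.

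Take $x_0=0$, $g(y,s,t)=y$ and $f=\delta_C$, where $C$ is the closed set

$$
C=(Y\times\mathbb R\times\{0\})\cup\bigcup_n\big((y_n,0)+K_n\big)\times\{1/n\}.
$$

Let $x\in C$ and $\lambda>0$. The distance $d_C(x+\lambda(u,s,0))$ is zero if the last coordinate of $x$ is zero. It is at most $\lambda d((u,s),K_n)$ if that coordinate is $1/n$. By (1.1),

$$
N_G(C;0)\subset\{0\}\times\{0\}\times\mathbb R .
$$

Thus (H) holds, and every element of the right-hand side of (0) has second coordinate zero.

It remains to show that $(0,1,0)\in\hat\partial_GF(0)$, where $F=f+h\circ g$. Since $h(y_n)\le a_n$, lower semicontinuity gives $h(y_n)\to0$. So the points $z_n=(y_n,0,1/n,h(y_n))$ of $\operatorname{epi}F$ tend to zero.

A point of $\operatorname{epi}F$ close to $z_n$ has the form $z_n+(u,s,0,a)$, with $(u,s)\in K_n$ and $h(y_n+u)\le h(y_n)+a$. Then $(y_n+u,a_n+a^+)\in\operatorname{epi}h$, whence

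$$
0\le\sigma_n(u,a^+)\le\varepsilon_n(a^+-\|u\|-|s|).
$$

If $a<0$, this gives $u=0$, contrary to $h(y_n+u)\le h(y_n)+a$. Hence $a\ge|s|$.

The norm one functional $\xi=(0,1,0,-1)$ thus has a local maximum on $\operatorname{epi}F$ at $z_n$. It follows that $\langle\xi,w\rangle\le d_{\operatorname{epi}F}(z_n+w)$ for small $w$. By (1.1), $\xi\in\partial d_{\operatorname{epi}F}(0)$. ∎

For $\rho\ge0$ we write $[a]_\rho=\max(-\rho,\min(a,\rho))$. Note that

$$
|[a]_\rho-[a']_{\rho'}|\le\max(|a-a'|,|\rho-\rho'|).
$$

PROPOSITION 3.2. *If $\hat\partial_Gh(y_0)$ is not cosmically compact, there are admissible data satisfying* (H), *with $f$ an indicator function, for which (0) fails.*

PROOF. Take a universal net $(y_i^*)$ in $\hat\partial_Gh(0)$ having no subnet as in Definition 2.2.

*Step 1: an augmented net.* We define a compact absolutely convex set $K\subset Y$ and points $k_i\in K$, distinguishing two cases.

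In the first case, there are no $\lambda_i>0$ such that $\lambda_i(y_i^*,1)$ has a nonzero weak-star limit. We then put $K=\{0\}$ and $k_i=0$.

In the second case, $\lambda_i(y_i^*,1)\to(\bar y^*,\bar\lambda)\ne0$ weak-star for some $\lambda_i>0$. The convergence fails to be uniform on some compact set $K_0\subset Y$. After dilating $K_0$ and passing to a subnet, which is again universal, we have $\max_{K_0}|\lambda_iy_i^*-\bar y^*|\ge2$. Choose $v$ with $\langle\bar y^*,v\rangle=1$, or $v=0$ if $\bar y^*=0$. Let $K$ be the closed absolutely convex hull of

$$
\{k-\langle\bar y^*,k\rangle v:\ k\in K_0\}.
$$

Then $\bar y^*$ vanishes on $K$, and eventually $\max_K\lambda_iy_i^*\ge1$. Passing to a tail, choose $k_i\in K$ with $\lambda_i\langle y_i^*,k_i\rangle=1$.

In both cases put

$$
\xi_i=(y_i^*,\langle y_i^*,k_i\rangle,1),\qquad\Gamma=\{e\in\mathbb B_{Y\times\mathbb R^2}:\ \langle\xi_i,e\rangle\le0\text{ eventually}\}.
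$$

We claim that, for $\xi=(y^*,\tau,\alpha)\in Y^*\times\mathbb R^2$,

$$
\xi\le0\text{ on }\Gamma\quad\text{and}\quad|\tau|\le\max_Ky^*\quad\Longrightarrow\quad\xi=0. \tag{3.1}
$$

Suppose that such a $\xi$ is nonzero. If $\langle\xi,e\rangle>0$, then $e/\|e\|\notin\Gamma$, so by universality $\langle\xi_i,e\rangle>0$ eventually. Fix $e_0$ with $\langle\xi,e_0\rangle=1$, and set $\mu_i=\langle\xi_i,e_0\rangle^{-1}>0$ for large $i$. Applying the same observation to $e-ce_0$, we find that $\mu_i\langle\xi_i,e\rangle>c$ eventually whenever $c<\langle\xi,e\rangle$. This holds for $-e$ as well. Hence $\mu_i\xi_i\to\xi$ weak-star.

In the first case $\tau=0$, so $\mu_i(y_i^*,1)$ has a nonzero limit, which is excluded. In the second case $\mu_i/\lambda_i\to\tau$, so $\xi=\tau(\bar y^*,1,\bar\lambda)$. Then $y^*$ vanishes on $K$, which gives $\tau=0$ and $\xi=0$. This proves (3.1).

*Step 2: the data.* Let $Z=\ell^1(\Gamma)$, and let $J$ be the set of finite dimensional subspaces of $Z$, directed by inclusion. For $j\in J$ choose a finite set $\Gamma_j\subset\Gamma$ whose coordinate functionals span the dual of $j$. Choose an index $i(j)$ such that $\xi_{i(j)}\le0$ on $\Gamma_j$. We write $\xi_j$, $y_j^*$ and $k_j$ for the objects with this index.

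Define $z_j^*\in\ell^\infty(\Gamma)$ by $z_j^*(e)=\langle\xi_j,e\rangle$ for $e\notin\Gamma_j$, and choose its values on $\Gamma_j$ so that $z_j^*$ vanishes on $j$. Then

$$
z_j^*\to0\text{ weak-star},\qquad\langle\xi_j,e\rangle\le|z_j^*(e)|\quad\text{for all }e\in\Gamma. \tag{3.2}
$$

Let $X=Y\times\mathbb R\times\mathbb R\times Z\times\ell^1(J)$, with points $x=(y,s,r,z,t)$, and let $x_0=0$. Denote the unit vectors of $\ell^1(J)$ by $1_j$. Put

$$
A_jx=y+sk_j,\qquad\ell_j(x)=\langle y_j^*,A_jx\rangle+r+\langle z_j^*,z\rangle,
$$

so that $\ell_j=(\xi_j,z_j^*,0)$. Let $f=\delta_C$, where

$$
C=\{x:t=0\}\cup\bigcup_{j\in J,\ n\ge1}\{x:\ t=1_j/n,\ \ell_j(x)\ge0\}.
$$

This set is closed, because the points $1_j/n$ accumulate only at zero. Finally put

$$
\rho_j(t)=\Big(t_j-\sum_{l\ne j}|t_l|\Big)^+,\qquad g(x)=y+\sum_j[s]_{\rho_j(t)}\,k_j .
$$

Each $\rho_j$ is 1-Lipschitz, and at most one of them is positive at any given $t$. Therefore

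$$
g(x')-g(x)\in y'-y+\big(|s'-s|+2\|t'-t\|\big)K .
$$

So $g$ is compactly Lipschitzian, and every element of $\partial(y^*\circ g)(0)$ has the form

$$
(y^*,\tau,0,0,t^*)\quad\text{with }|\tau|\le\max_Ky^*. \tag{3.3}
$$

*Step 3: condition* (H) *and the right-hand side of* (0). Consider the weak-star closed cone

$$
Q=\{(\xi,z^*,t^*)\in X^*:\ \langle\xi,e\rangle\le|z^*(e)|\text{ for all }e\in\Gamma\}.
$$

By (3.2) it contains every $\ell_j$. Let $x^*\in\partial d_C(0)$, let $L\subset\{t=0\}$ be finite dimensional, and let $\varepsilon>0$. Take $x\in C$ as in (1.1). For some $j$, we have $x+u\in C$ for all $u\in L$ with $\ell_j(u)\ge0$. Thus $\langle x^*,u\rangle\le\varepsilon\|u\|$ for these $u$. By the sum rule of convex analysis, there is $\mu\ge0$ with $\|(x^*+\mu\ell_j)|_L\|\le\varepsilon$.

Since $L$ and $\varepsilon$ are arbitrary and $Q$ places no restriction on $t^*$, we get $-x^*\in Q$. Consequently $N_G(C;0)\subset-Q$.

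Suppose now that

$$
(0,0,-\alpha,0,0)\in N_G(C;0)+\partial(y^*\circ g)(0).
$$

By (3.3), $Q$ contains an element $(y^*,\tau,\alpha,0,t^*)$ with $|\tau|\le\max_Ky^*$. Then (3.1) gives $y^*=0$ and $\alpha=0$. Hence (H) holds, and $(0,0,-1,0,0)$ is not in the right-hand side of (0).

*Step 4: the left-hand side of* (0). Put $F=f+h\circ g$ and

$$
x_j^*=A_j^*y_j^*-\ell_j=(0,0,-1,-z_j^*,0).
$$

By (3.2), $x_j^*\to(0,0,-1,0,0)$ weak-star. It is therefore enough to show that $x_j^*\in\hat\partial_GF(0)$ for each fixed $j$.

Choose $\kappa>0$ with $(y_j^*,-1)\in\kappa\,\partial d_{\operatorname{epi}h}(0)$. Let $\kappa'>0$ be a Lipschitz constant of

$$
\theta(x,a)=\kappa\,d_{\operatorname{epi}h}(A_jx,a)+\ell_j(x)^- .
$$

Fix a finite dimensional $L\subset X$ and $\varepsilon>0$. By (1.1) there are points $(\bar y,\bar a)\in\operatorname{epi}h$, arbitrarily near zero, such that

$$
\langle y_j^*,A_ju\rangle-a\le\kappa\,d_{\operatorname{epi}h}(\bar y+A_ju,\bar a+a)+\varepsilon\|(u,a)\|
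$$

for small $(u,a)\in L\times\mathbb R$. Put $\bar x=(\bar y,0,-\langle y_j^*,\bar y\rangle,0,1_j/n)$. Then $\ell_j(\bar x)=0$ and $(\bar x,\bar a)\in\operatorname{epi}F$. With $n$ large, these points are arbitrarily near zero.

At points of $C$ near $\bar x$ we have $g=A_j$ and $\ell_j\ge0$. So $\theta$ vanishes on $\operatorname{epi}F$ near $(\bar x,\bar a)$, and hence $\theta\le\kappa'd_{\operatorname{epi}F}$ near that point. For small $(u,a)\in L\times\mathbb R$ we obtain

$$
\langle x_j^*,u\rangle-a\le\kappa'd_{\operatorname{epi}F}(\bar x+u,\bar a+a)+\varepsilon\|(u,a)\|.
$$

As $\kappa'$ does not depend on $L$ or $\varepsilon$, this gives $(x_j^*,-1)\in\kappa'\partial d_{\operatorname{epi}F}(0)$. ∎

Combining these results gives the characterizations announced in the introduction.

THEOREM 3.3. *Let $Y$ be a Banach space, and let $h:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous near $y_0$ and finite at $y_0$.*

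(a) *Rule (0′) holds for all admissible data satisfying* (H′) *if and only if $h$ is sublinearly normally compact at $y_0$.*

(b) *Rule (0) holds for all admissible data satisfying* (H) *if and only if $h$ is sublinearly normally compact at $y_0$ and $\hat\partial_Gh(y_0)$ is cosmically compact.*

(c) *If $Y$ is separable, the conditions in* (a) *and* (b) *are each equivalent to $h$ being compactly epi-Lipschitz at $y_0$.*

PROOF. Part (a) follows from Theorem 2.1 and Proposition 3.1. Part (b) follows from Theorem 2.3 and Propositions 3.1 and 3.2. For (c), use Corollary 1.6 and the remark after Theorem 2.3. ∎

REMARK. Apply Proposition 3.2 to the function of Example 2.5. The resulting data satisfy (H), so the system $(C,D,G)$ in the proof of Theorem 2.1 satisfies the metric estimate of Theorem 1.4. Nevertheless (0) fails. Thus Theorem 2.3 cannot be deduced from metric regularity and (H) alone. ∎

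We end with the assumption on the inner mapping. A related characterization of compact linear operators, through differentiability of compositions with Lipschitz functions, is due to Bachir, Flores and Tapia-García [1].

THEOREM 3.4. *Let $X$ be separable, let $g:X\to Y$ be Lipschitz near $x_0$, and put $y_0=g(x_0)$. Rule (0) holds with $f=0$ for every Lipschitz $h:Y\to\mathbb R$ if and only if $g$ is compactly Lipschitzian at $x_0$.*

PROOF. Sufficiency is Lemma 1.1(b). Conversely, suppose that a sequence $(q_n)$ of the form (1.2) has no convergent subsequence. It is bounded, and we may assume that it is $3c$-separated for some $c>0$. Then, for any finite dimensional $M$, we have $d(q_n,M)>c$ for all large $n$.

The closed span $Y_0$ of $g(X)$ is separable. Take increasing finite dimensional subspaces $M_n\subset Y_0$ with dense union in $Y_0$. After passing to a subsequence of $(q_n)$, we find unit functionals $y_n^*$ vanishing on $M_n$, with $\langle y_n^*,q_n\rangle>c$. They converge pointwise to zero on $Y_0$.

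The derivative of $t\mapsto\langle y_n^*,g(x_n+tv)\rangle$ exceeds $c$ on a subset of $]0,t_n[$ of positive measure. A level set of this function contains only countably many such points, since each is isolated in it. We can therefore choose such a $t$ for which the point $x_n'=x_n+tv$ satisfies $y_n:=g(x_n')\ne y_0$.

Passing to a subsequence, assume that $\|y_{n+1}-y_0\|<\|y_n-y_0\|/4$. The balls with centres $y_n$ and radii $r_n=\|y_n-y_0\|/2$ are then disjoint. Define

$$
\rho_n(y)=n^{-1}(r_n-\|y-y_n\|)^+,\qquad h(y)=\sum_n\big[\langle y_n^*,y-y_n\rangle\big]_{\rho_n(y)} .
$$

The function $h$ is 2-Lipschitz. For each $N$, if $y$ and $y+w$ are close enough to $y_0$, then

$$
|h(y+w)-h(y)|\le2\sup_{n\ge N}\big(|\langle y_n^*,w\rangle|+n^{-1}\|w\|\big).
$$

Hence every element of $\partial h(y_0)$ vanishes on $Y_0$, and the right-hand side of (0) is contained in $\{0\}$.

On the other hand, $h\circ g-y_n^*\circ g$ is constant near $x_n'$. So $t\mapsto h(g(x_n'+tv))$ has a derivative greater than $c$ at zero. By (1.1), and Lemma 1.1(b) applied to $t\mapsto x_n'+tv$, there is $x_n^*\in\partial(h\circ g)(x_n')$ with $\langle x_n^*,v\rangle>c$. Any weak-star cluster point of this bounded sequence is a nonzero element of $\partial(h\circ g)(x_0)$. Thus (0) fails. ∎
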